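# Faces of Submodular Polyhedra and Dual Greedy Polyhedra on Arbitrary Posets

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular function $f$ on the ideals of a finite poset defines a submodular polyhedron $\mathrm P(f)$, with one inequality for each ideal, and a dual greedy polyhedron $\mathrm Q(f)$, with one inequality for each antichain. Ando asked how the two are related, and showed that on a rooted forest the Möbius function makes them linearly equivalent. We compare their faces on an arbitrary poset, assuming that $f$ is weakly increasing and is positive at each element with two or more covers. Every flag number and every coefficient of the cd-index of $\mathrm Q(f)$ lies between those of $\mathrm P(f)$ and of a second submodular polyhedron $\mathrm P(f)+\Delta$, where $\Delta$ is a sum of simplices depending only on the poset. In particular, $\mathrm Q(f)$ has at least as many faces as $\mathrm P(f)$ in each dimension. If $f$ increases strictly at those elements, then $\mathrm Q(f)$ is combinatorially equivalent to $\mathrm P(f)+\Delta$. The Hibi–Li inequalities for order and chain polytopes, recently proved by Fourier, arise from one function with values $0$ and $+\infty$.

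## 1. Introduction

Fix a poset $P=(V,\preceq)$ with $n\ge1$ elements. Its ideals form the set $\mathcal I(P)$ and its antichains the set $\mathcal A(P)$. An antichain $A$ generates an ideal $\mathrm{id}(A)$, and is recovered from it as the set of maximal elements. For a function $f$ on ideals we write $f(A)=f(\mathrm{id}(A))$.

Throughout, $f:\mathcal I(P)\to\mathbb R\cup\{+\infty\}$ is submodular, satisfies $f(\emptyset)=0$, and is finite on some maximal chain of $\mathcal I(P)$. With $x(X)=\sum_{u\in X}x(u)$, put

$$\mathrm P(f)=\{x\in\mathbb R^V\mid x(I)\le f(I)\ \ (I\in\mathcal I(P))\},\tag{1.1}$$

$$\mathrm Q(f)=\{x\in\mathbb R^V\mid x(A)\le f(A)\ \ (A\in\mathcal A(P))\}.\tag{1.2}$$

The first is an ordinary submodular polyhedron [10]. The second was introduced by Faigle and Kern [4] to unify the greedy algorithms for polymatroids and for Monge transportation problems.

An element $w$ *covers* $v$ if $v\prec w$ with nothing in between. A *fork* is an element with at least two covers, and a *rooted forest* is a poset without forks. Following [5], we call $f$ *weakly increasing* if

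$$f(A-v)\le f(A)\qquad\text{for every antichain }A\text{ and every fork }v\in A.\tag{1.3}$$

We say that $f$ is *strictly increasing at the forks* if (1.3) is strict whenever $f(A)$ is finite. We also use the condition

$$f(\mathrm{id}(v))>0\qquad\text{for every fork }v.\tag{1.4}$$

Both (1.3) and (1.4) are vacuous on a rooted forest. On any poset they hold for the rank function of a loopless polymatroid on $V$. Faigle and Kern [5] proved their greedy algorithm correct for weakly increasing functions on all posets. Krüger [14] and Ando [2] studied the exact range of its validity.

Ando [1] asked how $\mathrm P(f)$ and $\mathrm Q(f)$ are related. For rooted forests he exhibited the Möbius function as a linear equivalence between the dual linear programs, making explicit an observation of Faigle and Kern. For other posets he obtained a map $\phi$ that is only piecewise linear, and left the question there. We determine what this map does to the faces.

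A *flag number* of a polyhedron counts its chains of faces with a prescribed set of dimensions. If one vertex at infinity is added to all unbounded faces of (1.1) or (1.2), the face poset has a *cd-index* (Section 4.1). Write $R\trianglelefteq R'$ if every flag number of $R$, and every coefficient of its cd-index, is at most the corresponding number for $R'$. Let $\chi_X$ denote a characteristic vector, and define the polytope

$$\Delta=\sum_{u\text{ not maximal in }P}\mathrm{conv}\{\chi_w\mid w\text{ covers }u\}.\tag{1.5}$$

Our main result, Theorem 4.4, is that under (1.3) and (1.4)

$$\mathrm P(f)\ \trianglelefteq\ \mathrm Q(f)\ \trianglelefteq\ \mathrm P(f)+\Delta.\tag{1.6}$$

If $f$ is strictly increasing at the forks, the last two polyhedra are combinatorially equivalent (Theorem 2.2). On a rooted forest $\Delta$ is a point, in agreement with Ando's result.

The closest earlier work concerns Stanley's order and chain polytopes [16]. Hibi and Li [12] conjectured that the chain polytope has at least as many faces of each dimension as the order polytope, and proved this for facets. Two-dimensional faces were treated in [9]. Fourier [8] proved the conjecture and a marked version, and Goel [11] gave sharp lower bounds for the differences. The Hibi–Li inequalities are the face-number part of the first relation in (1.6) for one particular $f$, for which both polyhedra are cones (Section 5.2). For general $f$ one has to compare two whole normal fans, and neither need refine the other under $\phi$.

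We apply $\phi$ one coordinate at a time. This interpolation comes from the chain-order polytopes of [6, 7], along whose admissible members Fourier [8] proved monotonicity of face numbers.

Section 2 defines the interpolating polyhedra and relates $\mathrm Q(f)$ to $\mathrm P(f)+\Delta$. Section 3 describes the change of the normal fan at one fork, which already gives the inequality for face numbers. Section 4 proves (1.6). Section 5 gives applications and examples.

## 2. Piecewise linear Möbius transformations

Let $h$ be the support function of a nonempty polyhedron, and let $\mathrm{dom}\,h$ be the set where $h$ is finite. We denote the normal fan by $\Sigma(h)$. Its *cells* are the relative interiors of the normal cones. In $\mathbb R^V$, faces of dimension $k$ correspond to cells of dimension $n-k$, with incidences reversed. We use two standard descriptions.

- **(N1)** Two distinct points lie in the same cell if and only if $h$ is finite and affine on an open segment containing both.
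- **(N2)** The closed cells are the sets over which the graph of $h$ is a nonempty face of its epigraph.

For $d\in\mathbb R^V$ put $m_u(d)=\max\{d(w)\mid w\text{ covers }u\}$, where $\max\emptyset=0$. For an ideal $C$ define

$$(\mu_Cd)(u)=\begin{cases}d(u)-m_u(d)&\text{if }u\in C,\\ d(u)&\text{otherwise.}\end{cases}\tag{2.1}$$

This is a piecewise linear homeomorphism of $\mathbb R^V$. Its inverse $\phi_C$ is computed recursively from the top of $P$ downward. The map $\mu_V$ is Stanley's transfer map [16], and on a rooted forest it is the Möbius function. The restriction of $\phi=\phi_V$ to $\mathbb R_+^V$ is the map considered in [1].

Let $\mathcal K_C$ be the set of chains of $P$ with at most one element outside $C$, including the empty chain. Unwinding the recursion gives

$$(\phi_Cc)(u)=\max\{c(K)\mid K\in\mathcal K_{C,u}\}\tag{2.2}$$

for a subfamily $\mathcal K_{C,u}\subseteq\mathcal K_C$ independent of $c$.

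For an ideal $I$ put $I_C=(I\setminus C)\cup(\max(I)\cap C)$, and define

$$\mathrm P_C(f)=\{x\in\mathbb R^V\mid x(I_C)\le f(I)\ \ (I\in\mathcal I(P))\}.\tag{2.3}$$

Thus $\mathrm P_\emptyset(f)=\mathrm P(f)$ and $\mathrm P_V(f)=\mathrm Q(f)$. The vectors $\chi_{I_C}$ are nonnegative, and along a maximal chain of ideals they span $\mathbb R^V$. Hence the normal fan of $\mathrm P_C(f)$ subdivides a pointed cone of dimension $n$.

A nonnegative nonincreasing vector $d$ has a unique expression $d=\sum_i\lambda_i\chi_{I_i}$ with $\lambda_i>0$ and the $I_i$ forming a chain of nonempty ideals. Because the $I_i$ are nested, $m_u(d)=\sum_i\lambda_im_u(\chi_{I_i})$. Therefore

$$\mu_Cd=\sum_i\lambda_i\chi_{(I_i)_C}.\tag{2.4}$$

Put $F(d)=\sum_i\lambda_if(I_i)$ for such $d$, and $F(d)=+\infty$ for all other $d$. By the greedy algorithm, $F$ is the support function of $\mathrm P(f)$ (see [10]). Define $h_C=F\circ\phi_C$.

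Let $v$ be minimal in $V\setminus C$. We write vectors as $(z,t)$, where $t$ is the coordinate at $v$, and put $\alpha(z)=m_v(z)$. Then $h_C(z,t)=+\infty$ for $t<\alpha(z)$, and

$$h_{C+v}(z,s)=h_C(z,s+\alpha(z)).\tag{2.5}$$

For $C=V$ and finite $f$, the first assertion below is the greedy theorem of [5].

**Proposition 2.1:** *Let $f$ be weakly increasing and let $C$ be an ideal. Then $h_C$ is the support function of $\mathrm P_C(f)$. If a fork $v$ is minimal in $V\setminus C$, then $h_C(z,t)$ is nondecreasing in $t$ for $t\ge\alpha(z)$.*

(Proof) By (2.4), $\mathrm{dom}\,h_C$ is a finite union of cones spanned by vectors $\chi_{I_C}$. The function $h_C$ is linear on each of these cones, and $h_C(\chi_{I_C})=f(I)$. So the first assertion follows once $h_C$ is convex.

This holds for $C=\emptyset$. Suppose that $h_C$ is convex and that $v$ is minimal in $V\setminus C$. If $v$ is not a fork, then $\alpha$ is linear, and $h_{C+v}$ is convex by (2.5).

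Let $v$ be a fork, let $(z,t)\in\mathrm{dom}\,h_C$, and write $\phi_C(z,t)=\sum_i\lambda_i\chi_{I_i}$ as above. The terms with $v\in\max(I_i)$ have total weight $t-\alpha(z)$. For these terms put $J_i=\mathrm{id}(\max(I_i)-v)$. All elements strictly below $v$ belong to $C$, so $(J_i)_C=(I_i)_C-v$. For the other terms put $J_i=I_i$. Then $(z,\alpha(z))=\sum_i\lambda_i\chi_{(J_i)_C}$, and sublinearity together with (1.3) gives

$$h_C(z,\alpha(z))\le\sum_i\lambda_if(J_i)\le h_C(z,t).$$

By convexity, $h_C(z,\cdot)$ is nondecreasing on $[\alpha(z),\infty)$. Since $\alpha$ is convex, (2.5) now shows that $h_{C+v}$ is convex on $s\ge0$. For $s<0$ it equals $+\infty$. □

The support function of $\Delta$ is $\sum_um_u$. Thus $\mathrm P(f)+\Delta$ is itself a submodular polyhedron, defined by the submodular function $f(I)+|I\setminus\max(I)|$.

**Theorem 2.2:** *Let $f$ be weakly increasing. Then $\mu_V$ maps the normal fan of $\mathrm P(f)+\Delta$, cell by cell, onto a polyhedral subdivision of the normal fan of $\mathrm Q(f)$. If $f$ is strictly increasing at the forks, the image is the normal fan of $\mathrm Q(f)$ itself, so the two polyhedra are combinatorially equivalent.*

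(Proof) Put $k(c)=\sum_u(\phi c)(u)$ and let $\varepsilon>0$. A sum of convex functions is affine on a segment only if each summand is. Hence $h_V+\varepsilon k$ is finite and affine on an open segment exactly when $h_V$ and $\phi$ are. Likewise, $F+\sum_um_u$ is finite and affine on an open segment exactly when $F$ and $\mu_V$ are. The maps $\phi$ and $\mu_V$ exchange these two families of segments. By (N1),

$$\mu_V\Big(\Sigma\big(F+\textstyle\sum_um_u\big)\Big)=\Sigma(h_V+\varepsilon k).\tag{2.6}$$

The fan on the right subdivides $\Sigma(h_V)$.

In the strict case, $f_\varepsilon(I)=f(I)-\varepsilon|I|$ is submodular and weakly increasing for small $\varepsilon$. Apply (2.6) to $f_\varepsilon$. The left side is unchanged, since $\mathrm P(f_\varepsilon)$ is a translate of $\mathrm P(f)$. The right side becomes $\Sigma(h_V)$. □

**Remark 2.3:** A vertex of $\mathrm P(f)+\Delta$ determines a vertex $y$ of $\mathrm P(f)$ and one cover of each nonmaximal element. These covers form a rooted forest, and on the normal cone of the vertex $\mu_V$ is the Möbius function of that forest. The associated vertex of $\mathrm Q(f)$ has as its coordinate at $u$ the sum of $y$ over the subtree rooted at $u$. □

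## 3. The normal fan at a fork

In this section and the next we assume (1.3) and (1.4). Fix an ideal $C$ and a fork $v$ that is minimal in $V\setminus C$. Put $h=h_C$, $h'=h_{C+v}$ and $\Sigma=\Sigma(h)$. Let $\Sigma'$ be the inverse image of $\Sigma(h')$ under the homeomorphism

$$\theta(z,t)=(z,t-\alpha(z)).$$

Both $\Sigma$ and $\Sigma'$ decompose $\mathrm{dom}\,h$.

Define $g(z)=\min_th(z,t)=h(z,\alpha(z))$. Its epigraph is the projection of that of $h$, so $g$ is again a polyhedral support function. For $z\in\mathrm{dom}\,g$, the minimizing values of $t$ form an interval $[\alpha(z),\beta(z)]$.

The number $\beta(z)$ is finite. Indeed, $h(\chi_v)=f(\mathrm{id}(v))>0$, so some $x\in\mathrm P_C(f)$ has $x(v)>0$. Hence $h(z,t)\to+\infty$ as $t\to+\infty$.

For a cell $G$ of $\Sigma(g)$ put

$$T(G)=\{(z,t)\mid z\in\overline G,\ \alpha(z)\le t\le\beta(z)\}.\tag{3.1}$$

Under a projection of polyhedra the inverse image of a face is a face. So $T(G)$ is a closed cell of $\Sigma$ by (N2). It follows that $\beta$ is concave and piecewise linear on $\overline G$, and hence continuous on $\mathrm{dom}\,g$.

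The function $\beta-\alpha$ is concave and nonnegative on $\overline G$. Either it is positive on $G$, and we call $G$ *thick*, or it vanishes on $\overline G$, and we call $G$ *thin*. Over a thick $G$, the three sets

$$t=\alpha(z),\qquad \alpha(z)<t<\beta(z),\qquad t=\beta(z)\qquad(z\in G)$$

are its *floor*, its *prism* and its *ceiling*. A point of $\mathrm{dom}\,h$ is *steep* if $t\ge\beta(z)$. The points that are not steep are exactly those in floors and prisms.

Let $\psi$ be a maximum or a minimum of finitely many linear forms on a relatively open convex cone. The *$\psi$-cells* of the cone are the classes of points at which the same forms attain $\psi$. Equivalently, two distinct points lie in the same $\psi$-cell when $\psi$ is affine on an open segment containing both.

**Lemma 3.1:**

(i) *Each prism is a cell of both $\Sigma$ and $\Sigma'$.*

(ii) *The floor of a thick $G$ is a single cell of $\Sigma'$. In $\Sigma$, the floor is divided according to the $\alpha$-cells of $G$, and the ceiling according to the $\beta$-cells of $G$.*

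(iii) *The steep points form a subcomplex of $\Sigma$. Each of its cells is divided by $\Sigma'$ into its $\alpha$-cells.*

(Proof) The assertions about $\Sigma$ in (i) and (ii) list the faces of $T(G)$ that lie over $G$. The argument for (3.1) applies also to $h'$, with the same $g$ and with $(0,\beta-\alpha)$ in place of $(\alpha,\beta)$. This gives the assertions about $\Sigma'$. The steep points form a closed set whose complement is a union of cells, so they form a subcomplex.

Let $p=(z,t)$ be steep. If $h$ and $\alpha$ are finite and affine on an open segment through $p$, then its image under $\theta$ is a segment on which $h'$ is finite and affine.

Conversely, suppose that $h'$ is finite and affine on a segment $[\theta p_1,\theta p_2]$ with $\theta p$ in its relative interior. The same convex combination of $p_1$ and $p_2$ is a point $(z,t^*)$. Since $\alpha$ is convex, $t^*\ge t$, with equality only if $\alpha$ is affine on the segment. Since $h$ is convex, $h(z,t^*)\le h'(\theta p)=h(z,t)$. As $p$ is steep, this forces $t^*=t$. So both $\alpha$ and $h$ are affine on $[p_1,p_2]$. Now (iii) follows from (N1). □

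Thus passing from $\Sigma$ to $\Sigma'$ merges cells on the floors and splits steep cells. The next lemma allows each ceiling to compensate for its floor.

**Lemma 3.2:** *Let $G$ be thick. Let $\beta_1,\dots,\beta_r$ be the distinct linear forms on $\mathrm{span}\,G$ that agree with $\beta$ on a nonempty open subset of $G$. Then $\overline G=G_0+G_1$ for polyhedral cones $G_0,G_1$ such that*

$$z(w)=0\ \ \text{for all }z\in G_0\text{ and all covers }w\text{ of }v,\qquad \beta_1=\dots=\beta_r\ \text{ on }G_1.\tag{3.2}$$

*Consequently every $\alpha$-cell of $G$ meets every $\beta$-cell of $G$, and the codimension of the intersection in $G$ is the sum of their codimensions.*

(Proof) Let $z\in G$. We claim that at $c=(z,\beta(z))$ we have $c(K)=c(K')$ for some $K,K'\in\mathcal K_C$ with $v\in K$ and $v\notin K'$.

Otherwise the ordering of the numbers $c(K)$, with its ties, is unchanged when $t$ varies near $\beta(z)$. By (2.2), $\phi_C(z,t)$ is then affine in $t$ and keeps the same chain of level sets. So $h(z,\cdot)$ is finite and affine near $\beta(z)$. This is impossible, since it is constant just to the left of $\beta(z)$ and larger to the right.

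Thus $\beta(z)=z(K')-z(K-v)$. There are finitely many such forms, so each $\beta_j$ is the restriction of one of them to $\mathrm{span}\,G$.

As a normal cone of $\mathrm P_C(f)$, the cone $T(G)$ is generated by vectors $\chi_{I_C}$. Their projections $z_I$ generate $\overline G$. A chain $K'\in\mathcal K_C$ meets $I_C$ at most once. Indeed, all its elements other than the top one lie in $C$, and such an element belongs to $I_C$ only if it is maximal in $I$. Since $z_I\ge0$, we obtain $\beta_j(z_I)\le1$ for all $j$.

Let $G_i$ be generated by those $z_I$ with $\alpha(z_I)=i$, for $i=0,1$. The first part of (3.2) is immediate. If $\alpha(z_I)=1$, then

$$1\le\beta(z_I)\le\beta_j(z_I)\le1,$$

which gives the second part.

Finally, write two points of $G$ as $z=z_0+z_1$ and $z'=z_0'+z_1'$, with $z_i,z_i'$ in the relative interior of $G_i$. Then $z_0'+z_1\in G$. By (3.2), this point lies in the $\alpha$-cell of $z$ and in the $\beta$-cell of $z'$. The span of an $\alpha$-cell contains $G_0$, and the span of a $\beta$-cell contains $G_1$. Hence they meet transversally. □

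**Corollary 3.3:** *$\mathrm P_{C+v}(f)$ has at least as many faces as $\mathrm P_C(f)$ in each dimension.*

(Proof) For a thick $G$, let the polynomials $A(q)$ and $B(q)$ count its $\alpha$-cells and $\beta$-cells by codimension. By Lemmas 3.1 and 3.2, the cells of its floor and ceiling are counted by $A+B$ in $\Sigma$ and by $1+AB$ in $\Sigma'$. The difference $(A-1)(B-1)$ has nonnegative coefficients. Every remaining cell of $\Sigma$ contains a cell of $\Sigma'$ of the same dimension. □

## 4. Flags and the cd-index

### 4.1. Spheres and balls

A *complex* is a finite regular CW complex with an empty cell adjoined. The *rank* of a cell is its dimension plus one. We view a decomposition into cones as a complex by intersecting it with the boundary of a cube centered at the origin. The origin becomes the empty cell, and the rank of a cone is its dimension. All complexes below are piecewise linear.

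Let $\mathbf a,\mathbf b$ be noncommuting variables. Put $\mathbf e=\mathbf a-\mathbf b$, $\mathbf c=\mathbf a+\mathbf b$ and $\mathbf d=\mathbf{ab}+\mathbf{ba}$. In a complex $\Pi$ of rank $m$, give each chain of nonempty cells the word of length $m$ whose $i$th letter is $\mathbf b$ if the chain has a cell of rank $i$, and $\mathbf e$ otherwise. Let $\Psi(\Pi)$ be the sum of these words, including the word of the empty chain.

For a cell $x$, let $\Pi_x$ be the poset of cells whose closure contains $x$, with $x$ as its empty cell and ranks shifted accordingly. If $\Pi$ is a polyhedral subdivision of a cone, then $\Pi_x$ is its local fan at $x$ modulo $\mathrm{span}\,x$. This is a sphere for interior $x$ and a ball for boundary $x$.

For a ball $B$, let $\widehat B$ be the sphere obtained by attaching one cell along $\partial B$. Then $\Psi(\widehat B)=\Psi(B)+\Psi(\partial B)\mathbf b$. Define

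$$\ell(B)=\Psi(B)-\Psi(\partial B)\,\mathbf a=\Psi(\widehat B)-\Psi(\partial B)\,\mathbf c.\tag{4.1}$$

If $B$ has only one interior cell, then $\ell(B)=0$. When $\Pi'$ subdivides $\Pi$, we write $\Pi'|x$ for the ball that subdivides the closed cell $x$.

**Theorem 4.1** (Karu [13]; Ehrenborg and Karu [3]):

(i) *For a sphere $\Pi$ and any cell $x$, possibly empty, $\Psi(\Pi_x)$ is a polynomial in $\mathbf c,\mathbf d$ with nonnegative coefficients.*

(ii) *For a ball $B$, the same is true of $\ell(B)$.*

(iii) *If $\Pi'$ subdivides a sphere $\Pi$, then*

$$\Psi(\Pi')=\Psi(\Pi)+\sum_{x\ne\emptyset}\ell(\Pi'|x)\,\Psi(\Pi_x).\tag{4.2}$$

□

We write $\le$ for comparison of coefficients in $\mathbf c,\mathbf d$, and $\le_{\rm fl}$ for comparison of coefficients in $\mathbf e,\mathbf b$. The first implies the second, since $\mathbf c=\mathbf e+2\mathbf b$ and $\mathbf d=\mathbf{eb}+\mathbf{be}+2\mathbf{bb}$.

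The normal fan of each of our polyhedra is a ball $B$. The coefficients of $\Psi(B)$ in $\mathbf e,\mathbf b$ are the flag numbers of the polyhedron. We call $\Psi(\widehat B)$ its *cd-index*; the attached cell represents the vertex at infinity. For polyhedra with normal fans $B$ and $B'$, the relation $\trianglelefteq$ therefore means

$$\Psi(B)\le_{\rm fl}\Psi(B')\qquad\text{and}\qquad\Psi(\widehat B)\le\Psi(\widehat{B'}).\tag{4.3}$$

Let $B'$ subdivide a ball $B$. Applying (4.2) to $\widehat B$ and to $\partial B$ gives two consequences.

- **(S1)** Formula (4.2) also holds for $B'$ and $B$. In particular, (4.3) holds.
- **(S2)** If $B$ is a polyhedral subdivision of a pointed cone, then $\ell(B)\le\ell(B')$.

For (S1), subtract the formula for $\partial B$ multiplied on the right by $\mathbf b$. For (S2), multiply by $\mathbf c$ instead. The factor of $\ell(B'|x)$ is then $\Psi(B_x)$ for interior $x$ and $\ell(B_x)$ for boundary $x$, and both are nonnegative.

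### 4.2. Floors and ceilings

For a closed polyhedral cone $H$, let $H^\alpha$ be the complex formed by the $\alpha$-cells of the relative interiors of its faces. The next proof uses a line shelling, as in Stanley's proof that polytopes have nonnegative cd-index [17]. Lemma 3.2 provides a direction for it along which $\alpha$ is constant.

**Lemma 4.2:** *Let $G$ be thick, let $H=\overline G$, and put $H_j=\{z\in H\mid\beta(z)=\beta_j(z)\}$. Then*

$$\ell(H^\alpha)\le\sum_{j=1}^r\ell(H_j^\alpha).\tag{4.4}$$

(Proof) We may assume $r\ge2$. We work in $\mathrm{span}\,G$. For $i\ne j$ the form $\beta_i-\beta_j$ is nonzero and vanishes on $G_1$, so it does not vanish identically on $G_0$. Choose $p\in G_0$ and number the forms so that

$$\beta_1(p)<\dots<\beta_r(p).$$

Let $\mathcal S$ be the set of $\alpha$-cells of $\mathrm{span}\,G$ that meet $G$. By Lemma 3.2, each of them is invariant under translation along $\mathbb Rp$ and meets the interior of every $H_j$. Let $\Gamma$ be the polyhedral complex $\bigcup_jH_j^\alpha$.

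For $j\ge2$, the line $\mathbb Rp$ meets $H_j$ only at the origin. So the image $E_j$ of $H_j$ modulo $\mathbb Rp$ is a pointed cone. Put

$$D_j=H_j\cap(H_1\cup\dots\cup H_{j-1}).$$

Since $p\in H$, this is the set of points at which motion in direction $p$ leaves $H_j$. Hence $D_j$ projects homeomorphically onto $E_j$. Let $D_j^\circ$ be its part over the interior of $E_j$.

A point $z\in D_j$ lies in $D_j^\circ$ if and only if $z-\varepsilon p$ is interior to $H_j$ for small $\varepsilon>0$. This happens exactly when $z\in G$ and $j$ is the largest index with $z\in H_j$. It follows that, as functions on $H$,

$$\sum_{j=1}^r\mathbf 1_{\partial H_j}=\mathbf 1_{\partial H}+\sum_{j=2}^r\big(\mathbf 1_{D_j}+\mathbf 1_{D_j^\circ}\big).\tag{4.5}$$

Indeed, a point lying in exactly $k$ of the $H_j$ lies in $k-1$ of the $D_j$. Both sides equal $k$ there, unless $k=1$ and the point lies in $G$, when both vanish.

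We now construct $r$ balls with interior cells indexed by $\mathcal S$.

The ball $L_1$ has underlying set $H$. Its interior cells are the sets $\sigma\cap G$ with $\sigma\in\mathcal S$, and its boundary cells are the cells of $\Gamma$ in $\partial H$. It subdivides $H^\alpha$.

For $j\ge2$, choose a nonnegative linear form defining each facet of $E_j$, and let $\rho_j$ be their minimum. The ball $L_j$ has as underlying set the pointed polyhedral cone

$$\{(y,s)\in E_j\times\mathbb R\mid |s|\le\rho_j(y)\}.$$

Its interior cells are the intersections of its interior with $(\sigma/\mathbb Rp)\times\mathbb R$ for $\sigma\in\mathcal S$. Its boundary cells are the graphs of $\rho_j$ and $-\rho_j$ over the images of the cells of $\Gamma$ in $D_j$. A cell in $D_j^\circ$ gives two boundary cells, and any other cell in $D_j$ gives one. The closure of each interior cell is a convex cone and a union of cells. So $L_j$ is a regular complex.

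In each of the balls $H_j^\alpha$ and $L_j$, the interior cells have the dimensions and incidences of $\mathcal S$. A boundary cell arising from $x\in\Gamma$ lies in the closure of the cell indexed by $\sigma$ exactly when $x\subseteq\overline\sigma$.

A chain in any of these balls is therefore described by a chain in $\Gamma$ with top cell $x$, followed by a chain in $\mathcal S$ whose members contain $x$ in their closures. Either part may be empty, and we take $x=\{0\}$ if the first part is. Evaluated on $x$, the left side of (4.5) counts the occurrences of this description in the $H_j^\alpha$. The right side counts its occurrences in the $L_j$.

Thus the two families have the same sum of $\Psi$, and so do their boundaries. By Theorem 4.1(ii) and (S2),

$$\sum_j\ell(H_j^\alpha)=\sum_j\ell(L_j)\ge\ell(L_1)\ge\ell(H^\alpha).\qquad\square$$

Let $X$ be obtained from $\Sigma$ by merging each floor into one cell. The closure of the floor of $G$ is a copy of $\overline G$. Its boundary consists of the floors over the thick proper faces and a single cell over each thin face. Hence $X$ is a regular complex and a ball. By Lemma 3.1, both $\Sigma$ and $\Sigma'$ subdivide $X$. We write $\widehat X_x$ for $(\widehat X)_x$.

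**Lemma 4.3:** *Let $x$ be the floor of a thick $G$, and let $\tau$ be a cell of $\Sigma$ in its ceiling with $\dim\tau=\dim G$. Then*

$$\Psi(X_x)\le_{\rm fl}\Psi(X_\tau)\qquad\text{and}\qquad\Psi(\widehat X_x)\le\Psi(\widehat X_\tau).$$

(Proof) The cells of $X_x$ are the floors and prisms of the cells $G'$ of $\Sigma(g)$ with $G\subseteq\overline{G'}$; all these $G'$ are thick. Thus $X_x$ is the local fan of $\Sigma(h')$ at the boundary cell $G\times\{0\}$. It is a ball, and $\widehat X_x$ is obtained by attaching a cell along its boundary. No closed floor contains $\tau$, so $X_\tau=\Sigma_\tau$. Hence $\widehat X_\tau$ is a piecewise linear sphere of the same rank.

Let $N$ be the subcomplex of $X_\tau$ formed by prisms and cells in ceilings. Near a point $(z_0,\beta(z_0))$ of $\tau$, these cells fill the set

$$\{(z,t)\mid z\in\mathrm{dom}\,g,\ t\le\beta(z)\}.$$

The piecewise linear homeomorphism $(z,t)\mapsto(z,\beta(z)-t)$ identifies this set locally with $\mathrm{dom}\,h'$ near $(z_0,0)$. Locally it sends the prism of each $G'$ to the prism of $G'$, and the ceiling of $G'$ to the floor of $G'$. So $N$ is a piecewise linear ball subdividing $X_x$. By (S1) and inclusion,

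$$\Psi(X_x)\le_{\rm fl}\Psi(N)\le_{\rm fl}\Psi(X_\tau).$$

By Newman's theorem (see [15]), the closure of the complement of a full-dimensional piecewise linear ball in a piecewise linear sphere is a ball with the same boundary. Applied to $N$, this shows that $\widehat X_\tau$ subdivides $\widehat N$. In turn $\widehat N$ subdivides $\widehat X_x$. Theorem 4.1 gives the second inequality. □

### 4.3. The comparison theorem

**Theorem 4.4:** *Let $P$ be any finite poset, and let the submodular function $f$ satisfy (1.3) and (1.4). Then $\mathrm P_C(f)\trianglelefteq\mathrm P_{C'}(f)$ for all ideals $C\subseteq C'$, and*

$$\mathrm P(f)\trianglelefteq\mathrm Q(f)\trianglelefteq\mathrm P(f)+\Delta.$$

(Proof) The last relation follows from Theorem 2.2 and (S1). For the others it suffices to treat $C'=C+v$. If $v$ is not a fork, (2.5) is a linear equivalence of the normal fans. So let $v$ be a fork, and use the notation above.

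For a thick $G$, let $x_G$ be its floor. Let $H_{G,j}$ be the cones of Lemma 4.2, and let $\tau_{G,j}$ be the ceiling cell over the interior of $H_{G,j}$.

The only cells of $X$ that $\Sigma$ divides are floors. By (4.2),

$$\Psi(\widehat\Sigma)-\Psi(\widehat X)=\sum_{G\text{ thick}}\ell(\overline G^{\,\alpha})\,\Psi(\widehat X_{x_G}).\tag{4.6}$$

By Lemma 3.1(iii), the ball $\Sigma'|\tau_{G,j}$ is isomorphic to $H_{G,j}^\alpha$. Apply (4.2) to $\widehat{\Sigma'}$ and discard the nonnegative terms of all other cells. This gives

$$\Psi(\widehat{\Sigma'})-\Psi(\widehat X)\ge\sum_{G\text{ thick}}\sum_j\ell(H_{G,j}^\alpha)\,\Psi(\widehat X_{\tau_{G,j}}).\tag{4.7}$$

All factors have nonnegative coefficients. By Lemma 4.3 and then Lemma 4.2, the right side of (4.7) is at least that of (4.6). Hence $\Psi(\widehat\Sigma)\le\Psi(\widehat{\Sigma'})$.

By (S1), formulas (4.6) and (4.7) also hold without the hats and with $\ge_{\rm fl}$ in place of $\ge$. The first inequality of Lemma 4.3 and Lemma 4.2 then give $\Psi(\Sigma)\le_{\rm fl}\Psi(\Sigma')$. □

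## 5. Applications

### 5.1. Polymatroids

**Corollary 5.1:** *Let $P$ be any poset on $V$, and let $f$ be the restriction to $\mathcal I(P)$ of the rank function of a loopless polymatroid on $V$. Then (1.6) holds. If the rank function is strictly increasing under inclusion, then $\mathrm Q(f)$ is combinatorially equivalent to the submodular polyhedron $\mathrm P(f)+\Delta$.*

(Proof) For $v\in A$, the ideal $\mathrm{id}(A-v)$ is a proper subset of $\mathrm{id}(A)$. Also, every nonempty set has positive rank. Apply Theorems 4.4 and 2.2. □

Even the free matroid, $f(I)=|I|$, separates rooted forests from all other posets. Here $\mathrm P(f)$ has one vertex. If $v$ has two covers $w$ and $w'$, then $m_v$ takes the value $1$ at $\chi_{\mathrm{id}(w)}$, at $\chi_{\mathrm{id}(w')}$ and at their sum. So $m_v$ is not linear on $\mathrm{dom}\,F$, and $\mathrm Q(f)$ has more than one vertex by Corollary 5.1.

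### 5.2. Order and chain polytopes

Up to a reflection, the order polytope of $P$ is $\mathrm{conv}\{\chi_I\mid I\in\mathcal I(P)\}$. The chain polytope is $\mathrm{conv}\{\chi_A\mid A\in\mathcal A(P)\}$ [16]. For face numbers, the following is Fourier's theorem [8].

**Corollary 5.2:** *Every flag number and every coefficient of the cd-index of the order polytope is at most the corresponding number for the chain polytope.*

(Proof) Add to $P$ an element $o$ incomparable with all others. Put $f(I)=0$ if $I=\emptyset$ or $o\in I$, and $f(I)=+\infty$ otherwise. This function is submodular, is finite on a maximal chain, and satisfies (1.3) and (1.4).

The normal fans of $\mathrm P(f)$ and $\mathrm Q(f)$ consist of the faces of the cones over the order polytope and the chain polytope, respectively. Each is a ball $B$ with one interior cell, so $\Psi(\widehat B)=\Psi(\partial B)\mathbf c$. Here $\Psi(\partial B)$ is the usual cd-index of the polytope. The assertion follows from Theorem 4.4. □

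### 5.3. The sign conditions

Theorem 4.4 does not extend to all submodular functions. Let $V=\{v,w,w'\}$, where $w$ and $w'$ cover $v$.

If $f=0$, then (1.3) holds and (1.4) fails. The polyhedron $\mathrm P(f)$ has four facets, while $\mathrm Q(f)$ is an orthant and has three.

If $f(\{v\})=-1$ and $f$ is zero on the other ideals, then $f$ is submodular and both conditions fail. Now $\mathrm P(f)$ has two vertices, while $\mathrm Q(f)$ is a translated orthant and has one.
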